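# Prediction Sets without Target Data: Optimal Weight Estimation under Target Shift for Quantile Regression with a Bounded Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

Under target shift with a continuous outcome, conformal prediction requires an importance weight, usually obtained from target covariates by solving an ill-posed equation. Yi, Tang and Wang (2025) take this route, and use quantile regression only to build scores. We ask what the quantile model itself says about the weight, and show that it can replace the target sample.

Suppose that the target follows a smooth linear quantile regression at all levels. We require continuous bounded covariates, a nondegenerate slope, and a positive conditional density on a known bounded interval. Suppose also that the weight is bounded away from zero there and has Sobolev smoothness $r>1/2$. From $n$ source observations alone, we estimate the weight with squared error of order $n^{-2r/(2r+1)}$. This rate cannot be improved even if the target distribution is known. Weighted conformal sets then lose $O(n^{-r/(2r+1)})$ coverage for any score, and fitted quantile intervals have conditional coverage error $O(n^{-1/2})$. The results extend to any finite set of analytic regressors when the weight is constant near each end of the interval.

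## 1. Introduction

Prediction rules are often trained in a source population $P$ and used in a target population $Q$. Under target shift, the law of the covariates $X$ given the outcome $Y$ is the same in both, so that $dQ/dP=w_0(Y)$. When $w_0$ is known, weighted conformal prediction gives valid prediction sets (Tibshirani et al., 2019; Podkopaev and Ramdas, 2021). The difficulty is to learn $w_0$.

For continuous outcomes, existing methods match reweighted source covariates to a sample of target covariates (Zhang et al., 2013; Nguyen et al., 2016). This is an integral equation of the first kind. Yi, Tang and Wang (2025) obtain the squared error rate $n^{-2r/(2r+2\nu+1)}$, where $r$ is the smoothness of $w_0$ and $\nu>1/2$ measures ill-posedness. Liu and Guo (2026) obtain optimal capacity-independent rates in a reproducing kernel norm, under a source condition on the same type of operator. Both results need a growing target sample and depend on the operator being inverted.

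A second line of research regards $P$ as an outcome-dependent sample from $Q$ and restricts the target regression. Chen (2001) treats parametric models, and Chen et al. (2014) estimate the index of a transformation model. Closest to our work, Zhang et al. (2016) give identifiability conditions and estimators for additive noise models with an unknown selection function. Selection corrections for quantile regression, such as that of Arellano and Bonhomme (2017), use instruments and data on unselected units. We know of no result in this literature giving an optimal rate for a nonparametric weight from the selected sample alone.

Yi, Tang and Wang also fit a linear quantile process to the target when labels are available, but only to construct a score. We ask what follows for the weight if this working model is correct. For a bounded outcome and under the conditions of Section 3, the source distribution then determines the weight, and does so stably. The exponent $\nu$ disappears from the rate, and no amount of target data can improve that rate. The model leaves the intercept and every slope as an unknown function of the quantile level, and does not require additive noise. The price is that our guarantees depend on this model, so they are not distribution-free.

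Section 2 describes the method, Section 3 states its properties, and Section 4 discusses limitations. Complete proofs follow in the Supplementary Materials.

## 2. Proposed Method

### 2.1. Setup and Motivation

We observe an i.i.d. sample from $P$ and nothing from $Q$. As in Yi, Tang and Wang (2025), the target outcome lies in a known interval, which we rescale to $[0,1]$. The target covariates lie in a known set $\mathcal X\subset\mathbb R^p$. Source observations outside $\mathcal X\times[0,1]$ receive weight zero throughout.

Let $\phi(x)=(1,\phi_1(x),\ldots,\phi_d(x))^\top$ be a vector of regressors. For a coefficient path $\beta(\tau)$ with intercept $a(\tau)$ and slope vector $b(\tau)$, write
$$
\xi_\beta(\tau\mid x)=\phi(x)^\top\beta(\tau),\qquad
F_\beta(y\mid x)=\int_0^1\mathbb I\{\xi_\beta(\tau\mid x)\le y\}\,d\tau .
$$
Fix $L>1$ and $r>1/2$. Let $\mathcal B$ consist of the continuous paths on $[0,1]$ for which $\xi_\beta(\cdot\mid x)$ increases strictly from 0 to 1 for every $x\in\mathcal X$, and
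$$
|b(\tau)|\ge\tau(1-\tau)/L. \tag{1}
$$
Let $\mathcal W$ consist of the functions on $[0,1]$ with $1/L\le w\le L$ and $\|w\|_{W^{r,2}}\le L$.

If the target quantile function is $\xi=\xi_{\beta_0}$, then
$$
\int_0^1 w_0(y)\big[\mathbb I\{y\le\xi(\tau\mid x)\}-\tau\big]\,p(y\mid x)\,dy=0 .
$$
Only the source density appears here. Moreover, the kernel has a jump that moves with $x$, so differentiating in $x$ exposes the value of $w_0$ at a point. This suggests a stable inverse problem. The obstacle is that the location of the jump is itself unknown at every level.

### 2.2. Prediction from Source Data

**Step 1: Data Splitting.** Split the source sample into a training set $\{(X_i,Y_i)\}_{i=1}^n$ and a calibration set $\mathcal D_c$.

**Step 2: Reweighting to Fit the Model.** Define
$$
M_n(w,\beta)=\sup_{A,c}\Big|\frac1n\sum_{i=1}^n w(Y_i)\mathbb I_A(X_i)
\big[\mathbb I\{Y_i\le\phi(X_i)^\top c\}-F_\beta\{\phi(X_i)^\top c\mid X_i\}\big]\Big|,
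$$
where $c\in\mathbb R^{d+1}$ and $A$ ranges over intersections of $\mathcal X$ with rectangles. This is a weighted specification statistic in the spirit of Rothe and Wied (2013). Let $(\widetilde w,\widehat\beta)$ minimize it over $\mathcal W\times\mathcal B$ to within $n^{-1/2}$. Estimate the distribution function $Q_Y$ of the target outcome by
$$
\widehat Q_Y(y)=\sum_i\widetilde w(Y_i)\mathbb I(Y_i\le y)\Big/\sum_i\widetilde w(Y_i),
$$
using the uniform law if the denominator vanishes.

**Step 3: Weight Estimation.** Consider splines of degree $\lceil 2r\rceil$ on $J$ equal subintervals of $[0,1]$. For a signed measure $\mu$, let $\Pi_J\mu$ be the spline with $\int_0^1 s\,\Pi_J\mu\,dy=\int_{[0,1]} s\,d\mu$ for every spline $s$. Let $\widehat P_Y$ be the empirical law of the training outcomes, and set
$$
\widehat p=\Pi_{J_n}\widehat P_Y,\qquad \widehat q=\Pi_{K_n}\widehat Q_Y,\qquad
J_n\asymp n^{1/(2r+1)},\quad K_n\asymp J_n^{1/2}.
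$$
Let $\widehat w$ be $\widehat q/\widehat p$ truncated to $[1/L,L]$, with $\widehat w=1$ where $\widehat p\le0$.

**Step 4: Prediction Sets.** For any score $R$ fitted on the training set, let $\widehat C(x)$ contain those $y\in[0,1]$ for which
$$
\frac{\sum_{i\in\mathcal D_c}\widehat w(Y_i)\mathbb I\{R(X_i,Y_i)\ge R(x,y)\}+\widehat w(y)}
{\sum_{i\in\mathcal D_c}\widehat w(Y_i)+\widehat w(y)}>\alpha .
$$
We also consider the interval $\widehat I(x)=[\xi_{\widehat\beta}(\alpha/2\mid x),\ \xi_{\widehat\beta}(1-\alpha/2\mid x)]$.

## 3. Theoretical Properties

We first state the coverage and estimation guarantees, and then the two structural results behind them.

**Assumption 1 (Target model).** The set $\mathcal X$ is bounded, open and convex, and $Q_X$ has a density $q_X$ that is positive almost everywhere on it. The components of $\phi$ are linearly independent on $\mathcal X$ and real analytic near its closure. The target quantile function is $\xi=\xi_{\beta_0}$, where $\beta_0\in\mathcal B\cap C^m[0,1]$ for an integer $m\ge\max(4,2r+1)$. Finally,
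$$
\Delta(\tau,x):=\phi(x)^\top\beta_0'(\tau)>0\quad\text{on }[0,1]\times\overline{\mathcal X}.
$$

**Assumption 2 (Weight).** We have $dQ/dP=w_0(Y)$ with $w_0\in\mathcal W$, and one of the following holds.

(a) The model is linear: $\phi(x)=(1,x^\top)^\top$.

(b) For some fixed $\varepsilon\in(0,1/2)$, the class $\mathcal W$ is restricted, here and in Step 2, to functions constant on each of $[0,\varepsilon]$ and $[1-\varepsilon,1]$.

Condition (1) requires the covariates to affect every interior quantile. A simple example is $\xi(\tau\mid x)=\tau+x\tau(1-\tau)$ for $|x|<1/2$. Case (a) places no shape restriction on the weight. Case (b) admits, for example, polynomial and Gaussian radial regressors.

Fix a nonempty family $\mathcal Q$ of targets satisfying Assumption 1 whose pairs $(\beta_0,q_X)$ form a compact subset of $C^m\times L^1$. The method does not use $\mathcal Q$. Below, constants are uniform over $Q\in\mathcal Q$ and over sources satisfying Assumption 2.

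**Theorem 1 (Coverage).** *Under Assumptions 1 and 2, let $(X,Y)\sim Q$ be independent of the source sample. For every $\alpha\in(0,1)$, every score and every calibration size,*
$$
\mathbb P\{Y\in\widehat C(X)\}\ge1-\alpha-Cn^{-r/(2r+1)} .
$$
*Moreover, with the expectation taken over the training set,*
$$
\mathbb E\sup_{x\in\mathcal X}\big|Q\{Y\in\widehat I(x)\mid X=x\}-(1-\alpha)\big|\le C\alpha^{-1/4}n^{-1/2}. \tag{2}
$$

Theorem 1 follows from the next result. Write $\|\cdot\|_2$ for the norm of $L^2[0,1]$, and put
$$
\|f\|_*=\sup_{0<t<1}\{t(1-t)\}^{1/4}|f(t)|.
$$

**Theorem 2 (Optimal rate).** *Under Assumptions 1 and 2,*
$$
\mathbb E\|\widehat Q_Y-Q_Y\|_2^2+\mathbb E\|\widehat\beta-\beta_0\|_*^2\le Cn^{-1}, \tag{3}
$$
$$
\mathbb E\|\widehat w-w_0\|_2^2\le Cn^{-2r/(2r+1)}. \tag{4}
$$
*Conversely, fix any $Q$ satisfying Assumption 1. There is $c>0$ such that every estimator $\check w$, based on $n$ source observations and full knowledge of $Q$, satisfies*
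$$
\sup_P\mathbb E\|\check w-w_0\|_2^2\ge cn^{-2r/(2r+1)},
$$
*where the supremum is over sources satisfying Assumption 2.*

The rate (4) is what the bound of Yi, Tang and Wang would give at $\nu=0$, a value their conditions exclude. Our assumptions differ from theirs: we use the quantile model in place of target covariates and a lower bound on singular values. The proof also gives some protection against misspecification. If the actual source law is within total variation distance $\eta$ of an admissible $P$, then (2) and (3) hold with $n^{-1/2}$ replaced by $n^{-1/2}+\eta$.

The first structural result describes the reweightings that keep a target inside the model.

**Theorem 3 (Rigidity).** *Under Assumption 1, let $\omega$ be continuous and positive on $[0,1]$, and put*
$$
q^*(y\mid x)=\omega(y)q(y\mid x)/Z(x),\qquad Z(x)=\int_0^1\omega(y)q(y\mid x)\,dy .
$$
*Suppose that $q^*$ has quantile function $\phi(x)^\top\beta^*(\tau)$, with nonzero slope vector at every $\tau\in(0,1)$. Then $\omega$ is real analytic on $(0,1)$. If the model is linear, $\omega$ is constant.*

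The support condition matters: on the real line, exponential weights preserve location models.

Identification alone gives no rate. The main step is a Lipschitz form of Theorem 3. Let $\Omega$ be the set of ratios of two elements of $\mathcal W$, rescaled to integrate to one over $[0,1]$. Let $M(\omega,\beta)$ be the criterion in Step 2 with weight $\omega$ and with the sample average replaced by $\mathbb E_Q$.

**Theorem 4 (Stability).** *Under Assumptions 1 and 2, for all $Q\in\mathcal Q$, $\omega\in\Omega$ and $\beta\in\mathcal B$,*
$$
\|H\|_*+\|\beta-\beta_0\|_*\le C\,M(\omega,\beta),\qquad H(y)=\int_0^y\{\omega(t)-1\}\,dt .
$$

Thus an error in the integrated weight always produces a lack of fit of at least the same order, however the quantile process is refitted.

## 4. Conclusion

For a bounded outcome and under Assumptions 1 and 2, a quantile regression model for the target makes weight estimation as easy, in rate, as univariate density estimation, and removes the need for target data.

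Several limitations remain. The constant in Theorem 4 is obtained by compactness and may be large when the covariates have little effect. Step 2 is a nonconvex problem, and we have not studied its computation or numerical performance. We also do not treat unbounded outcomes, or general regressors without the restriction in Assumption 2(b).

## Supplementary Materials

Write $F$ and $q$ for the target conditional distribution function and density, so that $q\{\xi(\tau\mid x)\mid x\}=1/\Delta(\tau,x)$. The density is $C^3$ and bounded away from zero, uniformly over $\mathcal Q$. Primes on $\Delta$ denote derivatives in the quantile level, and $\nabla$ is the gradient in $x$.

### S1. Proof of Theorem 3

The local dependence function $\gamma=\nabla\partial_y\log q$ of Holland and Wang (1987) is unchanged by reweighting. On the surface $y=\xi(\tau\mid x)$ we have $\partial_y\log q=-\Delta'/\Delta^2$. The gradient at fixed $y$ is $\nabla-(\nabla\xi/\Delta)\partial_\tau$. Hence
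$$
\gamma=\frac{-\Delta^2\nabla\Delta'+2\Delta\Delta'\nabla\Delta+(\Delta\Delta''-2\Delta'^2)\nabla\xi}{\Delta^4}. \tag{5}
$$

The following lemma resembles the algebraization theorems of web geometry (Pereira and Pirio, 2015). Its first step uses the degree reduction argument of Guth and Katz (2010).

**Lemma 1.** *Let $x$ range over an open interval. Suppose that two conditional densities on $(0,1)$ have the same $\gamma$, and have $C^3$ quantile functions $a(s)+b(s)x$ and $a^*(t)+b^*(t)x$ with positive derivatives in the level. Let $u(x,y)$ and $v(x,y)$ be the slopes of their quantile lines through $(x,y)$. Then $(u+v)_{yy}=0$ wherever $u\ne v$.*

*Proof.* Put $\kappa=a'b''-a''b'$, so that $u_{yy}=\kappa/\Delta^3$, and define $\kappa^*$ similarly. Suppose the conclusion fails at some point. By symmetry, assume that $\kappa\ne0$ there. Since $u\neq v$, the levels $(s,t)$ are local coordinates. Choose a nearby rectangle $I_1\times I_2$ of levels on which
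$$
u\ne v,\qquad (u+v)_{yy}\ne0,\qquad bb'\kappa\ne0,
$$
and either $\kappa^*\equiv0$ or $b^*b^{*\prime}\kappa^*$ never vanishes. This is possible because $b$ cannot be constant on an interval where $\kappa\ne0$.

By (5), along line $s$ we have $\gamma=N_s(x)/\Delta_s(x)^4$, where $\Delta_s=a'+b'x$ and $N_s$ is a polynomial of degree at most two. At the root $x_s=-a'/b'$ of $\Delta_s$,
$$
N_s(x_s)=-2b\kappa^2/b'^2\ne0. \tag{6}
$$
Likewise $\gamma=N_t^*/\Delta_t^{*4}$ along the starred line $t$.

*Step 1: the coefficient paths are algebraic.* Lift line $s$ to the space curve $(x,\,a+bx,\,N_s/\Delta_s^4)$, and lift the starred lines in the same way. A polynomial $\Phi(x,y,z)$ of degree at most $D$, restricted to such a curve and multiplied by $\Delta_s^{4D}$, has degree at most $5D$ in $x$.

For large $D$ we have $(5D+1)^2<\binom{D+3}{3}$. Hence some $\Phi\ne0$ vanishes on $5D+1$ chosen curves with $s\in I_1$. Every starred curve with $t\in I_2$ meets these at $5D+1$ distinct values of $x$, so $\Phi$ vanishes on it too. Thus $\Phi(x,y,\gamma)=0$ throughout the rectangle. It follows that $\Phi$ involves $z$, and that it vanishes on the entire lifted curve for every $s\in I_1$.

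Let $x\to x_s$. By (6), the leading coefficient of $\Phi$ in $z$ vanishes at $(x_s,a+bx_s)$. This point has derivative $(\kappa/b'^2)(1,b)\neq0$ in $s$, so it traces an algebraic arc whose tangents are the quantile lines. After shrinking $I_1$, the points $(a(s),b(s))$ therefore lie in the smooth part of an irreducible complex projective curve $\Gamma$, the dual curve.

After shrinking $I_2$, the same argument gives a curve $\Gamma^*$ for the starred coefficients. If $\kappa^*\equiv0$, then $\Gamma^*$ is simply a line.

*Step 2: both curves are the same conic.* For $(s,t)\in I_1\times I_2$,
$$
N_s(x)\Delta_t^*(x)^4=N_t^*(x)\Delta_s(x)^4\quad\text{at }x=\frac{a^*-a}{b-b^*}. \tag{7}
$$
After clearing denominators, this is polynomial in the vector formed by $a^*,b^*,a^{*\prime},b^{*\prime}$ and the three coefficients of $N_t^*$. For each $s$, it therefore holds on the Zariski closure $V\subset\mathbb C^7$ of these vectors. On $V$, the first two coordinates give a point of $\Gamma^*$ and the next two give a tangent vector there.

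By Chevalley's theorem, the points of $\Gamma^*$ that arise from $V$ with a nonzero tangent vector form a constructible set. This set is infinite, hence cofinite in $\Gamma^*$. Let $E$ be the finite set consisting of its complement, the singular points, and the points at infinity.

Let $\ell_s$ be the tangent to $\Gamma$ at $(a(s),b(s))$. The real arc is a graph with nonzero curvature, so any point lies on at most two of these tangents. Thus $\ell_s$ avoids $E$ for all but finitely many $s$.

Suppose such an $\ell_s$ meets $\Gamma^*$ at a point $(a^*,b^*)\ne(a(s),b(s))$. The difference of these points is a nonzero multiple of $(a',b')$, so $b^*\ne b$ and the value of $x$ in (7) is $x_s$. By (6) and (7), $a^{*\prime}+b^{*\prime}x_s=0$. Hence $\ell_s$ is also tangent to $\Gamma^*$ at this second point.

By the biduality theorem, distinct irreducible complex plane curves have finitely many common tangents, and a single curve has finitely many bitangents (Harris, 1992). So, for all but finitely many $s$, the line $\ell_s$ meets $\Gamma^*$ at no point other than $(a(s),b(s))$. Bézout's theorem now forces $\Gamma^*=\Gamma$. The degree of this curve equals the intersection multiplicity at that point, which is two because $\kappa\neq0$.

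Let $g(a,b)=0$ be the equation of this irreducible conic. Then $u$ and $v$ are the two roots in $b$ of $g(y-bx,b)$. The leading coefficient does not depend on $y$, and the next coefficient is affine in $y$. Hence $u+v$ is affine in $y$, a contradiction. ∎

*Proof of Theorem 3.* Stars denote quantities belonging to $q^*$.

*Regularity.* For either model, we use the following fact:
$$
\text{every }y\in(0,1)\text{ equals }\xi(\tau\mid x)\text{ at some point where }\nabla\xi(\tau\mid x)\ne0. \tag{8}
$$
Otherwise $\nabla F(y\mid x)=-q\nabla\xi$ would vanish for all $x$, and one quantile would be constant in $x$.

Differentiating $\int_0^{\xi^*}\omega q\,dy=\tau Z$ in $x$ gives
$$
\omega(\xi^*)\,q(\xi^*\mid x)\,\nabla\xi^*=\tau\nabla Z-\int_0^{\xi^*}\omega(y)\nabla q(y\mid x)\,dy .
$$
The right side is $C^1$ in $x$, so (8) gives $\omega\in C^1(0,1)$. The right side is then $C^2$, so $\omega\in C^2(0,1)$ and $\beta^*\in C^3(0,1)$. Thus (5) applies to both models.

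Call a level of one model *shared* if its quantile surface is also a quantile surface of the other. Suppose first that all levels are shared, say $\xi(s\mid\cdot)=\xi^*\{\psi(s)\mid\cdot\}$. Then $\psi'(s)=\omega\{\xi(s\mid x)\}/Z(x)$. Letting $s\to0$ shows that $Z$ is constant, and (8) then shows that $\omega$ is constant. We may therefore assume that some level is not shared.

*Analyticity.* Let $s_0$ be any unshared level. The function $x\mapsto F^*\{\xi(s_0\mid x)\mid x\}$ is nonconstant, and its gradient is $q^*(\nabla\xi-\nabla\xi^*)$. By analyticity of $\phi$, we can choose points $x_0,\ldots,x_d$ and directions $e_j$ such that the $\phi(x_j)$ are linearly independent and, at $(x_j,\xi(s_0\mid x_j))$,
$$
e_j^\top\nabla\xi\ne0,\qquad e_j^\top(\nabla\xi-\nabla\xi^*)\ne0 .
$$
Let $t_j$ be the starred level at this point. For $c$ near $\beta_0(s_0)$, the implicit function theorem gives an analytic solution $x_j(c)\in x_j+\mathbb Re_j$ of $\phi(x)^\top\{c-\beta^*(t_j)\}=0$.

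At $x=x_j\{\beta_0(s)\}$, equate the two expressions (5) for $e_j^\top\gamma$. The starred expression is analytic in $x$, because $t_j$ is fixed. In the other expression, $\Delta''=\phi(x)^\top\beta_0'''(s)$ enters linearly with a nonzero coefficient. The $d+1$ equations can thus be solved as
$$
\beta_0'''=G(\beta_0,\beta_0',\beta_0'')
$$
with $G$ analytic. Hence $\beta_0$ is analytic near $s_0$. By symmetry, $\beta^*$ is analytic near each of its unshared levels.

A point on an unshared surface of one model lies on an unshared surface of the other. So $\omega(y)/Z(x)=q^*/q$ is analytic near every such point. The points $(x,\xi(s_0\mid x))$ show that $Z$ is analytic throughout $\mathcal X$.

Now fix $y$, and take a point and level $s$ as in (8). If $s$ is unshared, $\omega$ is analytic at $y$. If $s$ is shared with the starred level $t$, then $\omega\{\xi(s\mid x)\}=Z(x)\Delta(s,x)/\Delta^*(t,x)$ is analytic in $x$, with the same conclusion.

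*The linear case.* Since some level is unshared, the two slope vectors differ at some $(x_0,y_0)$. Restrict $x$ to a line through $x_0$ along which the slopes $u$ and $v$ differ.

Slopes are constant along their own lines, so $u_x+uu_y=v_x+vv_y=0$. On $\{u\ne v\}$, Lemma 1 therefore gives
$$
(u^2+v^2)_{yyy}=-2(u+v)_{xyy}=0.
$$
Let $(y_-,y_+)$ be the component of $\{y:u(x_0,y)\ne v(x_0,y)\}$ containing $y_0$. On this interval, $(u-v)^2=2(u^2+v^2)-(u+v)^2$ is a polynomial of degree at most two.

The difference $u-v$ tends to zero at both endpoints. This includes the cases $y_-=0$ and $y_+=1$, where both slopes tend to zero. The difference is also Lipschitz: positivity of $a'+b'x$ on a fixed neighbourhood of $x_0$ bounds $u_y=b'/(a'+b'x_0)$, and similarly $v_y$. The polynomial thus has two double roots and vanishes identically, a contradiction. Hence all levels are shared, and $\omega$ is constant. ∎

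### S2. Proof of Theorem 4

We use compactness and rescaling, a method familiar from elliptic estimates (Simon, 1997).

*Step 1: two identities.* Put $h=\omega-1$ and $\delta=\beta-\beta_0$. Since $H(0)=H(1)=0$, integration by parts gives
$$
\int_0^yhq\,dt-F(y\mid x)\int_0^1hq\,dt=TH(x,y):=H(y)q(y\mid x)+\mathcal KH(x,y),
$$
where
$$
\mathcal KH(x,y)=F(y\mid x)\int_0^1H(t)\,\partial_tq(t\mid x)\,dt-\int_0^yH(t)\,\partial_tq(t\mid x)\,dt .
$$
These formulas define $T$ and $\mathcal K$ for every continuous $H$ on $(0,1)$ with $\|H\|_*<\infty$. They also give $|\mathcal KH|\le C\|H\|_*\,y^{3/4}$.

Let $\Psi(x,y)=\int_0^y\omega q\,dt-Z(x)F_\beta(y\mid x)$. Then
$$
\Psi\{x,\xi_\beta(\tau\mid x)\}=\rho(\tau,x)\,\phi(x)^\top\delta(\tau)+TH\{x,\xi(\tau\mid x)\}, \tag{9}
$$
$$
\Psi(x,y)=Z(x)\{F(y\mid x)-F_\beta(y\mid x)\}+TH(x,y). \tag{10}
$$
Here $\rho$ is the average of $\omega q$ between $\xi$ and $\xi_\beta$, or its value there if they coincide. It lies between two positive constants. Taking $c=\beta(\tau)$ and $c=(y,0,\ldots,0)^\top$ in the criterion shows that (9) and (10), integrated against $\mathbb I_A\,dQ_X$, are at most $M=M(\omega,\beta)$ in absolute value.

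Choose small rectangles $A_0,\ldots,A_d$ around points where the values of $\phi$ are linearly independent. Take them so small that every matrix whose $j$th row lies in the closed convex hull of $\phi(A_j)$ is invertible. Integrate (9) over these rectangles. Since $\xi(1-\xi)\asymp\tau(1-\tau)$, we obtain
$$
|\delta(\tau)|\le C\big[M+\{\tau(1-\tau)\}^{-1/4}\|H\|_*\big]. \tag{11}
$$
It remains to prove that $\|H\|_*\le CM$.

*Step 2: a sequence of counterexamples.* Otherwise there are $(Q_k,\omega_k,\beta_k)$ with $\epsilon_k=\|H_k\|_*>0$ and $M_k=o(\epsilon_k)$. In particular $M_k\to0$. Let $\xi_k,F_k,\mathcal K_k$ refer to $Q_k$, and let $\delta_k$ be the difference between $\beta_k$ and the true path of $Q_k$.

The set $\Omega$ is compact in $C[0,1]$ because $r>1/2$. Passing to subsequences without further mention, assume that $Q_k\to Q$ in $\mathcal Q$ and $\omega_k\to\omega$ uniformly.

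For fixed $\tau\in(0,1)$, the vectors $\beta_k(\tau)$ are bounded. Any limit point $c$ has nonzero slope by (1), and satisfies
$$
\mathbb E_Q\big[\mathbb I_A(X)\,\omega(Y)\{\mathbb I(Y\le\phi(X)^\top c)-\tau\}\big]=0\quad\text{for all }A.
$$
By continuity, $\phi(x)^\top c$ is the $\tau$-quantile of the reweighted law for every $x$. Theorem 3 gives $\omega\equiv1$; in case (b), this is because $\omega$ is analytic and constant on an interval. Thus $\|h_k\|_\infty\to0$.

*Step 3: rescaling.* Let the supremum defining $\|H_k\|_*$ be attained at $y_k$. The case $y_k\to1$ is symmetric to $y_k\to0$, which leaves two cases.

- In the *interior case*, $y_k$ converges in $(0,1)$. Put $\eta_k=1$, $I=(0,1)$ and $\xi_\infty=\xi$.
- In the *boundary case*, $y_k\to0$. Put $\eta_k=y_k$, $I=(0,\infty)$ and $\xi_\infty(\tau\mid x)=\tau\sigma_0(x)$.

Here $\sigma_j=\Delta(j,\cdot)$ for $j=0,1$. Both functions are nonconstant, by (1) and $b(0)=b(1)=0$. Let $F_\infty$ be the inverse of $\xi_\infty$ in $\tau$, and put $q_\infty=\partial_yF_\infty$ and $\Delta_\infty=\partial_\tau\xi_\infty$.

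With $\mu_k=\epsilon_k\eta_k^{-1/4}$, define
$$
\widetilde H_k(y)=\frac{H_k(\eta_ky)}{\mu_k},\qquad
\widetilde\delta_k(\tau)=\frac{\delta_k(\eta_k\tau)}{\mu_k},\qquad
\widetilde\xi_k(\tau\mid x)=\frac{\xi_k(\eta_k\tau\mid x)}{\eta_k}.
$$
Then $\widetilde\xi_k\to\xi_\infty$ in $C^1$ on compact subsets of $I\times\overline{\mathcal X}$, and
$$
|\widetilde H_k(y)|\le\{y(1-\eta_ky)\}^{-1/4},\quad\text{with equality at }y=y_k/\eta_k. \tag{12}
$$
We have $M_k=o(\mu_k)$, so (11) shows that $\widetilde\delta_k$ is locally bounded. Also $\mu_k\le|H_k(y_k)|\le\eta_k\|h_k\|_\infty$, so $\mu_k/\eta_k\to0$.

We may assume that $\widetilde H_k$ converges weak-* on compact subsets of $I$ to some $H$. The functions $\mathcal K_kH_k(x,\eta_ky)/\mu_k$ converge locally uniformly to a limit $K$. In the interior case $K=\mathcal KH$, by equicontinuity and the integrable bound (12). In the boundary case $K=0$, since these functions are bounded by $C\eta_ky^{3/4}$.

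*Step 4: the convergence is locally uniform.* Dividing (9) by $\mu_k$ gives, locally uniformly in $\tau$,
$$
\mathbb E_Q\Big[\mathbb I_A\Big\{\frac{\phi^\top\widetilde\delta_k(\tau)+\widetilde H_k\{\widetilde\xi_k(\tau\mid X)\}}{\Delta_\infty(\tau,X)}
+K\{X,\xi_\infty(\tau\mid X)\}\Big\}\Big]\to0. \tag{13}
$$

We claim that, whenever $\tau_k\to\tau\in I$ and $f\in L^1(\mathcal X)$,
$$
\int f(x)\,\widetilde H_k\{\widetilde\xi_k(\tau_k\mid x)\}\,dx\to\int f(x)\,H\{\xi_\infty(\tau\mid x)\}\,dx .
$$
Indeed, $\xi_\infty(\tau\mid\cdot)$ is analytic and nonconstant, so its gradient is nonzero almost everywhere. By approximation and a partition of unity, take $f$ continuous and supported in a small ball where one partial derivative is bounded away from zero. A change of variables shows that the images of $f\,dx$ under $\widetilde\xi_k(\tau_k\mid\cdot)$ have densities converging in $L^1$. Weak-* convergence then proves the claim.

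Since $\tau_k\to\tau$ was arbitrary, the term containing $\widetilde H_k$ in (13) converges locally uniformly to a continuous function. Taking $A=A_0,\ldots,A_d$ shows that $\widetilde\delta_k\to-\vartheta$ locally uniformly, for some continuous $\vartheta$.

Next let $t_k=F_{\beta_k}(\eta_ky\mid x)/\eta_k$ and $s_k=F_k(\eta_ky\mid x)/\eta_k$. They satisfy
$$
\widetilde\xi_k(s_k\mid x)=y=\widetilde\xi_k(t_k\mid x)+(\mu_k/\eta_k)\,\phi(x)^\top\widetilde\delta_k(t_k).
$$
By monotonicity, both converge locally uniformly to $F_\infty(y\mid x)$. The mean value theorem then gives
$$
(\eta_k/\mu_k)(s_k-t_k)\to-q_\infty(y\mid x)\,\phi(x)^\top\vartheta\{F_\infty(y\mid x)\}.
$$
Thus (10) yields, locally uniformly in $y$,
$$
\mathbb E_Q\Big[\mathbb I_A\Big\{q_\infty(y\mid X)\big[\widetilde H_k(y)-\phi^\top\vartheta\{F_\infty(y\mid X)\}\big]+K(X,y)\Big\}\Big]\to0 .
$$
Now $\widetilde H_k(y)$ factors out of the expectation. Hence $\widetilde H_k\to H$ locally uniformly, $H$ is continuous, and $H\not\equiv0$ by (12). Since $A$ is arbitrary,
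$$
H(\xi_\infty)+\Delta_\infty K(x,\xi_\infty)=\phi(x)^\top\vartheta(\tau)\quad\text{for all }(\tau,x)\in I\times\mathcal X. \tag{14}
$$
We finish by showing that (14) forces $H\equiv0$.

*Step 5: the boundary case.* Under Assumption 2(b), $H_k$ is proportional to $y$ on $[0,\varepsilon]$. Then $y_k\ge\varepsilon$, so this case does not occur. Under Assumption 2(a), equation (14) says that $H\{\tau\sigma_0(x)\}$ is affine in $x$ for every $\tau>0$. Thus $H$ is affine on $(0,\infty)$. Since $|H(y)|\le y^{-1/4}$, it vanishes.

*Step 6: the interior case.* For $j=0,1$, if $H\in C^j(0,1)$ then $\mathcal KH$ is $C^{j+1}$ on $\mathcal X\times(0,1)$. Two applications of (14) and (8) therefore give $H\in C^2(0,1)$, and then $\vartheta\in C^2(0,1)$.

With $\Theta=\phi^\top\vartheta$, equation (14) reads $TH(x,\xi)=\Theta/\Delta$. Also
$$
\partial_yTH=q\,\Big\{H'(y)+\int_0^1H\,\partial_tq\,dt\Big\}.
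$$
Differentiating twice in $\tau$ gives
$$
H''\{\xi(\tau\mid x)\}=\Delta^{-1}\partial_\tau^2(\Theta/\Delta). \tag{15}
$$
The right side is analytic in $x$. By (8), $H''$ is analytic on $(0,1)$.

In case (b), $H$ is proportional to $y$ near 0 and to $1-y$ near 1. Analyticity gives $H\equiv0$.

In case (a), the right side of (15) is a polynomial in $x$ of degree at most three, divided by $\Delta^4$. Choose $\tau$ maximizing $|b(\tau)|$, so that $b^\top b'=0$, and move $x$ in the direction $b(\tau)$. Then $\Delta$ is constant while $\xi$ varies. Hence $H''$ is a polynomial on an interval, and so on $(0,1)$. Repeat this at a level with $b^\top b'\ne0$. There the rational function in (15) tends to zero at infinity, so the polynomial is zero.

Thus $H$ is affine. Its endpoint values need not vanish a priori, because the convergence was only local. For affine $H$, the identity $TH(x,\xi)=\Theta/\Delta$ becomes
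$$
\Theta(\tau,x)=\Delta(\tau,x)\Big\{\frac{H(0)(1-\tau)}{\sigma_0(x)}+\frac{H(1)\tau}{\sigma_1(x)}\Big\},
$$
which extends to an identity of rational functions on $\mathbb R^p$.

Suppose that $H(0)\ne0$. For all but at most one $\tau\in(0,1)$, the expression in braces has a pole along the hyperplane $\{\sigma_0=0\}$. Since $\Theta$ is affine, $\Delta(\tau,\cdot)$ must vanish on that hyperplane. This contradicts $\int_0^1\Delta(\tau,x)\,d\tau\equiv1$. So $H(0)=0$, and likewise $H(1)=0$. Hence $H\equiv0$, the required contradiction. ∎

### S3. Proofs of Theorems 1 and 2

Expectations are outer expectations where necessary.

*Proof of (3).* Let $\zeta_n$ be the largest absolute difference between the training average and the $P$-expectation over the functions
$$
w(y)\,\mathbb I_A(x)\,\mathbb I\{\lambda y\le\phi(x)^\top c\},\qquad w\in\mathcal W,\quad\lambda\in\{0,1\}.
$$
The indicators form VC classes. The class $\mathcal W$ has metric entropy $O(t^{-1/r})$ at radius $t$ in the supremum norm (Birman and Solomjak, 1967). Since $r>1/2$, the uniform entropy integral of the product class is finite. For a bounded class this implies $\mathbb E\zeta_n^2\le C/n$, uniformly in $P$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

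The function $F_\beta\{\phi(x)^\top c\mid x\}$ is an average of indicators with $\lambda=0$. Hence $M_n$ is uniformly within $2\zeta_n$ of its population version, which vanishes at $(w_0,\beta_0)$. Write $\widetilde w/w_0=c_0\widetilde\omega$, with $\widetilde\omega\in\Omega$ and $c_0\ge L^{-2}$. Then
$$
M(\widetilde\omega,\widehat\beta)\le L^2(4\zeta_n+n^{-1/2}).
$$
By Theorem 4, both $\|\widehat\beta-\beta_0\|_*$ and $\|H\|_*$ are at most $C(\zeta_n+n^{-1/2})$, where $H(y)=\int_0^y(\widetilde\omega-1)$.

Since $\mathbb E_P\widetilde w\ge L^{-2}$, the function $\widehat Q_Y$ is uniformly within $C\zeta_n$ of $\int_0^y\widetilde\omega q_Y\big/\int_0^1\widetilde\omega q_Y$. Integration by parts gives
$$
|\widehat Q_Y(y)-Q_Y(y)|\le C\Big\{\zeta_n+|H(y)|+\int_0^1|H|\Big\}.
$$
As $\|H\|_2\le C\|H\|_*$, this proves (3). If the sampling law is within total variation distance $\eta$ of $P$, then $\mathbb E\zeta_n^2\le C(n^{-1}+\eta^2)$. This gives the misspecification statement following Theorem 2.

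*Proof of (4).* Splines on $J$ equal subintervals satisfy $\|s'\|_2\le CJ\|s\|_2$. For $0<t\le2r$, their projection error on bounded subsets of $W^{t,2}$ is $O(J^{-t})$ (Schumaker, 2007).

For a spline $s$ we have $\int s\,d(\widehat Q_Y-Q_Y)=-\int s'(\widehat Q_Y-Q_Y)\,dy$. Also $q_Y$ is bounded in $C^{m-1}$, and $m-1\ge2r$. Therefore
$$
\mathbb E\|\widehat q-q_Y\|_2^2\le C(K_n^2/n+K_n^{-4r}).
$$
On $[0,1]$, the density $p_Y=q_Y/w_0$ is bounded in $W^{r,2}$ and lies between positive constants. The usual variance and bias bounds give
$$
\mathbb E\|\widehat p-p_Y\|_2^2\le C(J_n/n+J_n^{-2r}).
$$
Both bounds have order $n^{-2r/(2r+1)}$. Considering separately $\widehat p\ge p_Y/2$ and $\widehat p<p_Y/2$ gives
$$
|\widehat w-w_0|\le C(|\widehat q-q_Y|+|\widehat p-p_Y|),
$$
which proves (4).

*Proof of the lower bound.* Take $\varepsilon=1/4$ in case (a), and let $N=\lceil n^{1/(2r+1)}\rceil$. Fix a nonzero smooth function $\psi$ with integral zero and sufficiently small support. Choose centres $z_1,\ldots,z_N$ such that the functions $\psi_j(y)=c_1N^{-r}\psi\{N(y-z_j)\}$ have disjoint supports in $(\varepsilon,1-\varepsilon)$. For $\theta\in\{0,1\}^N$, define
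$$
\frac{dP_\theta}{dQ}=\frac1{w_\theta(y)}=1+\sum_j\theta_j\frac{\psi_j(y)}{q_Y(y)} .
$$
For small $c_1>0$, every $w_\theta$ belongs to $\mathcal W$, and all these sources have the same target $Q$.

Changing one coordinate of $\theta$ changes $w_\theta$ only on the corresponding support, by a squared $L^2$ distance of order $N^{-2r-1}$. The Kullback–Leibler divergence between the two sample laws is at most $Cc_1^2nN^{-2r-1}\le Cc_1^2$. Assouad's lemma (Tsybakov, 2009) gives a risk of at least $cN^{-2r}$. This completes the proof of Theorem 2. ∎

*Proof of Theorem 1.* We use Theorem 1 of Yi, Tang and Wang (2025). It applies when $Q_Y\ll P_Y$, and when the score and a nonnegative weight with $0<\mathbb E_P\widehat w<\infty$ are fitted independently of the calibration and test data. It states that the coverage given the training data is at least
$$
1-\alpha-\tfrac12\,\mathbb E_P\big|\widehat w/\mathbb E_P\widehat w-w_0\big| .
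$$
The last term is at most $\mathbb E_P|\widehat w-w_0|\le C\|\widehat w-w_0\|_2$. Taking expectations and using (4) proves the first claim.

Since $q$ and $\phi$ are bounded, the conditional coverage error of $\widehat I(x)$ is at most $C\alpha^{-1/4}\|\widehat\beta-\beta_0\|_*$ for every $x$. Thus (3) gives (2). ∎
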